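# The Price of Choosing a Cross-Validation Design Without Knowing the Learning Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Krautenbacher (2014) showed that a most balanced re-sampling design has minimal variance if certain coefficients, which depend on the learning algorithm, are positive. We study what is lost when this condition is dropped. Algorithms are symmetric in their learning data, and designs are independent of the data. Let $n$ be the sample size, $g$ the learning set size, $N=\binom ng$ and $r=\min(g,n-g)\ge2$.

We first describe all possible covariance matrices of the hold-out errors. We then show that, for every budget of $n\le m\le N$ model fits, every procedure is beaten by a design within the same budget, for some bounded loss, by a factor of at least
$$c\,\min\Big\{\frac nr\cdot\frac{\log m}{\log n},\ \frac Nm\Big\}.$$
The same order holds for the misclassification loss if the test sets contain at least a fixed fraction of the sample. For fixed $r$ we prove a matching upper bound of order $\min\{n,N/m\}$, using a constant multiple of the budget. Steiner systems attain this bound without extra fits. We do not prove a matching upper bound for growing $r$.

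# Chapter 1. Introduction

The leave-$p$-out estimator (LpO) of an error rate has the smallest variance among all re-sampling procedures with a given learning set size, but it needs too many model fits. One would therefore like a rule for choosing a limited number of learning sets which works well for every algorithm. This work examines how good such a rule can be.

Section 1.1 fixes the framework, Section 1.2 states the problem, and Section 1.3 collects some linear algebra. Chapter 2 contains the results. We determine the possible covariances in Section 2.1 and deduce in Section 2.2 that, apart from trivial cases, no design is best for all classifiers. Sections 2.3 and 2.4 give the lower and the upper bound. Chapter 3 treats two examples, one of them the block design of Krautenbacher (2014).

## 1.1 Theoretical framework

Let $Z_1,\dots,Z_n$ be i.i.d. and let $1\le g<n$. We write
$$p=n-g,\qquad r=\min(g,p),\qquad R=\max(g,p),\qquad N=\binom ng .$$
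Let $\Omega$ be the collection of the $N$ learning sets $S\subset\{1,\dots,n\}$ of size $g$. The *block* of $S$ is $S$ itself if $g\le p$, and its complement otherwise. Thus blocks have size $r$.

A *kernel* consists of a distribution for the data and a square-integrable function $\Gamma(S;a)$ of the learning observations $(Z_j)_{j\in S}$ and of a test observation $Z_a$, $a\notin S$. The function is symmetric in the learning observations. It represents a loss or a difference of two losses, and we estimate $\Theta=\mathbb E\,\Gamma(S;a)$.

Every $\{0,1\}$-valued kernel is the misclassification loss of a classifier: take $Z_j$ as predictor, $0$ as response and $\Gamma$ as prediction. Likewise, every bounded kernel is, after affine rescaling, the absolute error of a bounded regression rule. Rescaling does not change ratios of variances.

**Definition 1.** A *procedure* is an estimator $\sum_{(S;a)}w_{S,a}\Gamma(S;a)$ whose real weights sum to one. The weights may be random, but they are independent of the data. Its *number of iterations* is the number of learning sets which carry a non-zero weight.

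**Definition 2.** A *design* is a probability vector $w$ on $\Omega$. It defines the procedure
$$p^{-1}\sum_S w_SF(S),\qquad F(S)=\sum_{a\notin S}\Gamma(S;a).$$
A design is *plain* if it is uniform on its support.

Plain designs are the test-complete designs of Krautenbacher (2014). LpO is the uniform vector $u$ on $\Omega$. The variance of a design is
$$\mathbb V(w)=p^{-2}\,w^T\Xi w,\qquad \Xi(S,S')=\operatorname{Cov}(F(S),F(S'))=\xi_{|S\cap S'|}.\tag{1.1.1}$$
Every procedure is unbiased given its weights. For random weights, the variance is therefore the mean of the conditional variances.

## 1.2 The problem of minimum variance designs

For a plain design with $m$ iterations, let $f_c$ count the ordered pairs of learning sets with $c$ common elements. Theorem 8 of Krautenbacher (2014) writes (1.1.1) as $(mp)^{-2}\sum_\gamma\alpha_\gamma B_\gamma$, where
$$\alpha_\gamma=\sum_{c\le\gamma}(-1)^{\gamma-c}\binom\gamma c\xi_c,\qquad B_\gamma=\sum_cf_c\binom c\gamma .$$
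Small values of $B_\gamma$ mean that the design is balanced. Lemma 17 of that work concludes that a design which minimizes all $B_\gamma$ is optimal if all $\alpha_\gamma$ are positive. In its numerical example the estimated $\alpha_\gamma$ have both signs. Nevertheless, the estimated variance of a balanced incomplete block design (BIBD) is close to that of LpO. One may thus hope that balance is always optimal up to a constant factor. We show that this is false, and that no other rule achieves it either.

For incomplete $U$-statistics with fully symmetric kernels, minimizing the $B_\gamma$ is optimal without further conditions (Lee, 1990, Section 4.3). Balanced splits are used by Shao (1993), Fuchs and Krautenbacher (2016) and Wang et al. (2019). Arlot and Lerasle (2016) compare variances of cross-validation schemes in least-squares density estimation. Wu (2026) shows that minimizing the variance need not minimize the probability of a wrong ranking.

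Several recent works treat general algorithms. Nachum et al. (2025, 2026) give lower bounds on the error of $K$-fold cross-validation. Du et al. (2026) and Pintelas (2026) find sharp bounds on that error relative to the naive standard error. These two works and O'Connell and Speiser (2026) apply the decomposition of Hoeffding (1948) to cross-validation, as we do. Du et al. and Pintelas also use products of signs as extremal examples.

Our question is different: we compare a procedure with the best design of the same cost. We know of no earlier determination of the order of this ratio.

## 1.3 The Johnson graph

Call two learning sets *adjacent* if they share $g-1$ elements. Let $A$ be the adjacency matrix, whose row sums are $gp$, and put $\Lambda=gpI-A$. The eigenvalues of $\Lambda$ are
$$\nu_j=j(n+1-j),\qquad j=0,\dots,r,$$
and the eigenspace of $\nu_0=0$ consists of the constant vectors (Delsarte, 1973). We use the formula for $\nu_j$ also for $j>r$. Since $n\ge 2r$,
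$$\nu_j-\nu_{j-1}=n+2-2j\ge n/r,\qquad \nu_j\le rn\qquad(1\le j\le r).\tag{1.3.1}$$

For a $k$-set $B$, define the vectors $\chi_B(S)=1_{B\subset S}$ and $\sigma_B=\sum_{a\in B}\chi_{B\setminus a}$. Let
$$M_k=\sum_{|B|=k}\chi_B\chi_B^T,\qquad\text{so that}\qquad M_k(S,S')=\binom{|S\cap S'|}k .$$
The following identities are classical.

**Lemma 1.** For $1\le k\le g$ and $|B|=k$,
$$(\nu_k-\Lambda)\chi_B=(g-k+1)\sigma_B,\qquad(\nu_k-\Lambda)M_k=(g-k+1)^2M_{k-1}.\tag{1.3.2}$$
For $1\le k\le g+1$,
$$\sum_{|B|=k}\sigma_B\sigma_B^T=(\nu_k-\Lambda)M_{k-1}.\tag{1.3.3}$$

*Proof.* Both sides of the first identity equal $k(g-k+1)$ if $B\subset S$. They equal $g-k+1$ if $|B\setminus S|=1$, and they vanish otherwise. Multiplying by $\chi_B^T$ and summing gives the second identity, because $\sum_B\sigma_B\chi_B^T=(g-k+1)M_{k-1}$. Together they give (1.3.3) for $k\le g$. For $k=g+1$, both sides of (1.3.3) equal $pI+A$. ∎

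**Conclusion 1.** Since $M_g=I$, we have $M_k=((g-k)!)^{-2}\prod_{i=k+1}^g(\nu_i-\Lambda)$. Let $\omega_k(j)$ be its eigenvalue at $\nu_j$. As $\nu_i-\nu_j=(i-j)(n+1-i-j)$, this eigenvalue is positive for $j\le k$ and zero for $j>k$, and
$$\omega_k(0)\ge\omega_k(1)\ge\dots\ge\omega_k(r)\ge0 .$$

# Chapter 2. Limits of Variance Minimization

## 2.1 The possible covariances

We begin by determining which matrices occur in (1.1.1).

**Theorem 1.** A matrix is the covariance matrix $\Xi$ of some kernel if and only if
$$\Xi=\sum_{k=1}^gQ_k(\Lambda)M_k+\tau\,(pI+A),\tag{2.1.1}$$
where $\tau\ge0$ and each $Q_k$ is a polynomial of degree at most two which is non-negative on $[0,\infty)$. Every such matrix is attained by a bounded kernel.

*Proof.* By the Hoeffding decomposition,
$$\Gamma(S;a)-\Theta=\sum_{\emptyset\ne B\subset S}U_B+\sum_{a\in B\subset S\cup a}V_{B,a}.$$
Here $U_B$ is a symmetric function of $(Z_j)_{j\in B}$, and $V_{B,a}$ is a function of the same observations which is symmetric in those other than $Z_a$. The functions depend only on $k=|B|$. Terms with different $B$ are uncorrelated. We set $U_B=0$ for $k=g+1$.

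Put $\bar V_B=k^{-1}\sum_{a\in B}V_{B,a}$ and $\tilde V_{B,a}=V_{B,a}-\bar V_B$. The contribution of $B$ to the vector $F$ is
$$pU_B\chi_B+\sum_{a\in B}V_{B,a}(\chi_{B\setminus a}-\chi_B)
=\Big[(pU_B-k\bar V_B)\chi_B+\bar V_B\sigma_B\Big]+\sum_{a\in B}\tilde V_{B,a}\chi_{B\setminus a}.$$
The $\tilde V_{B,a}$ are exchangeable and sum to zero. Hence they are uncorrelated with every symmetric function of $(Z_j)_{j\in B}$, and their covariances are $t_k(1_{a=a'}-1/k)$ for some $t_k\ge0$.

For $k\le g$, (1.3.2) writes the square bracket as $(X_B+Y_B\Lambda)\chi_B$ with random scalars $X_B,Y_B$. Summed over $B$, it contributes $Q(\Lambda)M_k$, where $Q(x)=\mathbb E(X_B+Y_Bx)^2$. For $k=g+1$ we have $\chi_B=0$, and the bracket contributes a non-negative multiple of $pI+A$.

By (1.3.3), the remaining terms of order $k$ contribute
$$t_k\Big[(n-k+1)M_{k-1}-\tfrac1k(\nu_k-\Lambda)M_{k-1}\Big]=\tfrac{t_k}k\,\Lambda M_{k-1},$$
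which vanishes for $k=1$. This proves (2.1.1).

Conversely, each $Q_k$ can be written as $(a+bx)^2+cx$ with $c\ge0$. Covariance matrices add when kernels built on independent coordinates of the observations are added. So it suffices to realize the *generators*
$$(a+b\Lambda)^2M_k,\qquad \Lambda M_k\qquad(1\le k\le g),\qquad\text{and}\qquad pI+A .\tag{2.1.2}$$
Let $Z_j=(\varepsilon_j,\eta_j)$ consist of independent fair signs, and let $\varepsilon_B=\prod_{j\in B}\varepsilon_j$.

- For the first generator, take $U_B$ and $V_{B,a}$ to be suitable multiples of $\varepsilon_B$ for $|B|=k$.
- For the second, take $V_{B,a}=\sqrt{k+1}\,\varepsilon_B\big(\eta_a-|B|^{-1}\sum_{j\in B}\eta_j\big)$ for $|B|=k+1$.
- For the third, take $V_{B,a}=\varepsilon_B$ for $|B|=g+1$.

In each case all other components are zero. ∎

## 2.2 Non-existence of a uniformly best design

The covariances between different learning sets turn out to be unrestricted, up to a common scale.

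**Theorem 2.** Let real numbers $x_c$, $g-r\le c\le g-1$, be given. There is a misclassification kernel with $\xi_c=\delta x_c$ for all these $c$ and some $\delta>0$.

*Proof.* The matrix with off-diagonal entries $x_{|S\cap S'|}$ and zero diagonal is a linear combination of $M_{g-r},\dots,M_g$, by triangularity. By Conclusion 1 it is a polynomial in $\Lambda$ of degree at most $r$.

For $1\le d\le r$, both $M_{g-d}$ and $\Lambda M_{g-d+1}$ have the form (2.1.1). For $M_0$, this follows from $ng^2M_0=(\nu_1-\Lambda)^2M_1$. Both are polynomials of degree $d$ in $\Lambda$, and their leading coefficients have opposite signs. So we can lower the degree of any polynomial of degree $d$ by subtracting a positive multiple of one of them.

Repeating this leaves a multiple of $I$, which affects only the diagonal. Theorem 1 thus gives a bounded kernel $\Gamma^*$ with $\xi_c=x_c$ for $c<g$.

Add independent uniform variables $T_j$ on $[0,1]$ to the observations, and let $W(S;a)$ be the fractional part of $2T_a+\sum_{j\in S}T_j$. The coefficient vectors of two different pairs $(S;a)$ are not proportional. Hence the $W(S;a)$ are uniform and pairwise independent.

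Choose $\eta>0$ with $|\eta\Gamma^*|\le\frac12$, and let $\Gamma(S;a)$ be the indicator of $W(S;a)<\frac12+\eta\Gamma^*(S;a)$. For different pairs $(S;a)$, its covariances are $\eta^2$ times those of $\Gamma^*$. ∎

In particular, for $n\ge2g$ every sign pattern of $\alpha_0,\dots,\alpha_{g-1}$ occurs for some classifier.

**Corollary 1.** If two plain designs with $m$ iterations have different overlap counts $(f_c)$, then each has strictly smaller variance than the other for some misclassification kernel. If $r\ge2$ and $2\le m\le N-2$, no plain design with $m$ iterations is optimal among such designs for all misclassification kernels.

*Proof.* Both designs have $f_g=m$. Apply Theorem 2 with $x=\pm(f-f')$.

A uniformly optimal design would therefore force all $m$-subsets of $\Omega$ to contain equally many adjacent pairs. Fix $S\ne S'$. The function $A(S,\cdot)-A(S',\cdot)$ would sum to zero over every $(m-1)$-subset of $\Omega\setminus\{S,S'\}$. Since $1\le m-1\le N-3$, it would vanish on $\Omega\setminus\{S,S'\}$. A graph in which this holds for all $S,S'$ is complete or empty, and for $r\ge2$ ours is neither. ∎

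Corollary 1 leaves open that the differences are negligible. The next section shows that they are not.

## 2.3 A lower bound for every procedure

### 2.3.1 Preliminary work

Let the $Z_j$ be fair signs and put $h(S)=\prod_{j\in S}Z_j$. The $h(S)$ are centred and orthonormal. For a real number $z$, define
$$\Gamma_z(S;a)=\sum_{b\in S}h\big((S\setminus b)\cup a\big)-\frac zp\,h(S).\tag{2.3.1}$$
Then $F=(A-z)h$, so every design satisfies
$$\mathbb V_z(w)=p^{-2}\,\|(A-z)w\|^2 .\tag{2.3.2}$$
A design is thus good for $\Gamma_z$ if it is nearly an eigenvector of $A$ with eigenvalue $z$. This cannot hold for two distant values of $z$ at once.

**Lemma 2.** Every procedure with at most $m'$ iterations satisfies
$$\mathbb V_0+\mathbb V_z\ge \frac{z^2}{2p^2m'}.$$

*Proof.* Condition on the weights and put $w_S=\sum_aw_{S,a}$. The two estimators differ by $(z/p)\sum_Sw_Sh(S)$. The variance of this difference is $(z/p)^2\sum_Sw_S^2\ge (z/p)^2/m'$, and it is at most $2(\mathbb V_0+\mathbb V_z)$. ∎

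On the other hand, good designs exist for each of the values $z=0,R,2R,\dots$ that the budget allows. For $z>0$ they consist of tight clusters of learning sets.

**Lemma 3.** Let $0\le s<r$ and $\binom{R+s}s\le m\le N/6$. There is a plain design $w$ with at most $m$ iterations such that
$$\|w\|^2\le\frac4m,\qquad\|(A-sR)w\|^2\le480\Big(\frac{(s+1)gp}m+\frac{(gp)^2}N\Big).$$

*Proof.* For an $(r-s)$-set $J$, let $y_J$ be the indicator of the blocks containing $J$. There are $\ell=\binom{R+s}s$ such blocks. Each of them has $sR$ neighbours among them. A block which misses exactly one element of $J$ has $s+1$ such neighbours, and the other blocks have none. So $(A-sR)y_J$ takes only the values $0$ and $s+1$, and its entries sum to $(gp-sR)\ell$. Hence
$$\|(A-sR)y_J\|^2=(s+1)(gp-sR)\,\ell .\tag{2.3.3}$$

Let $y$ be the sum of $\lfloor m/\ell\rfloor$ such vectors, with independent uniform choices of $J$. Its entries sum to a number $m_1\in[m/2,m]$. Since every entry of $\mathbb E\,y_J$ equals $\ell/N$,
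$$\mathbb E\|(A-sR)y\|^2\le(s+1)gp\,m+\frac{(gp\,m)^2}N,\qquad\mathbb E\sum_Sy(S)(y(S)-1)\le\frac{m_1^2}N .$$
By Markov's inequality, some realization satisfies both bounds with an extra factor $3$. For this realization put $\bar y=\min(y,1)$. Then
$$\sum_S(y-\bar y)(S)\le\|y-\bar y\|^2\le 3m_1^2/N\le m_1/2 ,$$
so the support of $\bar y$ has between $m/4$ and $m$ elements. Using $\|A-sR\|\le2gp$, we get
$$\|(A-sR)\bar y\|^2\le6(s+1)gp\,m+30(gp\,m)^2/N .$$
Let $w$ be uniform on the support of $\bar y$. ∎

### 2.3.2 The bound

**Theorem 3.** There is an absolute constant $c>0$ such that the following holds whenever $r\ge2$ and $n\le m\le N$.

a) There are two bounded kernels, indexed by $i=0,1$, and plain designs $w_0,w_1$ with at most $m$ iterations and $\mathbb V^{(i)}(w_i)>0$, such that every procedure $\hat\Theta$ with at most $m'$ iterations satisfies
$$\max_{i=0,1}\frac{\mathbb V^{(i)}(\hat\Theta)}{\mathbb V^{(i)}(w_i)}\ \ge\ c\,\frac m{m'}\,\min\Big\{\frac nr\cdot\frac{\log m}{\log n},\ \frac Nm\Big\}.$$

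b) The same holds with two misclassification kernels if the minimum is replaced by
$$\min\Big\{\frac n{r\log(2n/p)}\cdot\frac{\log m}{\log n},\ p,\ \frac Nm\Big\}.$$

*Proof.* If $m>N/6$, both minima are below $6$. Take $(1+h(S))/2$ for both kernels. Every procedure then has variance at least $1/(4m')$, and a plain design with $m$ iterations has variance $1/(4m)$. This proves both parts in this case.

Now let $m\le N/6$, and let $s$ be the largest integer with $\binom{R+s}s\le m$. Then $1\le s<r$. Since $m<\binom{R+s+1}{s+1}\le n^{s+1}$,
$$s\ge\frac{\log m}{2\log n}.\tag{2.3.4}$$
We also claim that
$$\frac{s^2N}{r^2m}\ge\min\Big\{\frac{sn}r,\ \frac N{400m}\Big\}.\tag{2.3.5}$$
This is clear if $s\ge r/20$. Otherwise $r>20$, and the claim follows from
$$\frac Nm>\prod_{i=s+2}^r\frac{R+i}i\ge\frac nr\,2^{\,r-s-2}\ge\frac nr\,r^2 .$$

Take the kernels $\Gamma_0$ and $\Gamma_{sR}$. Let $w_0$ and $w_1$ be the designs of Lemma 3 for the parameters $0$ and $s$. Their variances are positive, because the entries of $(A-z)w$ sum to $gp-z>0$. Recall that $gp=rR$. By Lemmas 2 and 3, the larger of the two ratios is at least an absolute constant times
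$$\frac m{m'}\cdot\frac{s^2R^2}{s\,rR+r^2R^2m/N}\ \ge\ \frac m{2m'}\min\Big\{\frac{sR}r,\ \frac{s^2N}{r^2m}\Big\}.$$
Part a) follows from $R\ge n/2$, (2.3.4) and (2.3.5). Part b) needs a rounding of these kernels which preserves the cancellation in (2.3.3). It is given in Appendix A. ∎

**Conclusion 2.** Since $\log m/\log n\le r$, parts a) and b) have the same order whenever $p/n$ is bounded away from zero. This includes the range $n\ge2g+2$ of Krautenbacher (2014).

It also includes the split sizes of $K$-fold cross-validation with fixed $K$. For $m'=m$, part a) then gives the factor $c\min\{K\log m/\log n,\ N/m\}$.

**Remark 1.** The kernels of Theorem 3 depend on $n$, $g$ and $m$, and they are sensitive to single learning observations. We make no claim about stable algorithms.

Those of part a) have no first-order Hoeffding component, but this is inessential. Adding a small multiple of an independent sign of the test observation creates such a component. It does not decrease any variance, and it changes the variances of $w_0$ and $w_1$ arbitrarily little.

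## 2.4 A matching upper bound for fixed $r$

We now show that balanced designs lose no more than Theorem 3 requires, if either the learning sets or the test sets have bounded size.

### 2.4.1 Preliminary work

Let $e_j(w)$ be the squared norm of the projection of a design $w$ onto the eigenspace of $\nu_j$. Thus $e_0(w)=1/N$. Put
$$b_k(w)=w^TM_kw=\sum_j\omega_k(j)e_j(w),\qquad\beta_k(w)=b_k(w)-b_k(u)=\sum_{j\ge1}\omega_k(j)e_j(w).$$
For a plain design with $m$ iterations, $b_k=B_k/m^2$. For a random design, $e_j$, $b_k$, $\beta_k$ and $\|w\|^2$ denote expectations.

The first lemma says that a non-negative vector cannot be too close to a single non-constant eigenspace.

**Lemma 4.** Every design satisfies $e_i\le r^{2r}n\sum_{j<i}e_j$ for $1\le i\le r$.

*Proof.* Passing to complements does not change the graph, so we may assume $g=r$. Entrywise, $M_i\le rM_{i-1}$. Since $w\ge0$, Conclusion 1 gives
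$$\omega_i(i)e_i\le b_i\le r\,b_{i-1}\le r\,\omega_{i-1}(0)\sum_{j<i}e_j .$$
By (1.3.1), we have $\omega_{i-1}(0)\le rn\,\omega_i(0)$ and
$$\frac{\omega_i(0)}{\omega_i(i)}=\prod_{l=i+1}^r\frac{\nu_l}{\nu_l-\nu_i}\le r^{2(r-1)} .$$
Combining the three bounds proves the lemma. ∎

**Lemma 5.** Let $w,w'$ be designs, possibly random, and let $\kappa\ge1$. Suppose that $\beta_k(w)\le\kappa\beta_k(w')$ for $k=1,\dots,g$. Then every kernel satisfies
$$\mathbb V(w)\le18\,\kappa\,r^{2r+4}\min\{n,\ N\|w\|^2\}\ \mathbb V(w').$$

*Proof.* By Theorem 1 it suffices to treat the generators (2.1.2). Up to scale, each is $Q(\Lambda)M_k$, where $Q(x)$ is $1$, $x$, $(x-x_0)^2$ or $\nu_{g+1}-x$. We normalize so that $\max_jQ(\nu_j)=1$, and we drop the factor $p^{-2}$.

There is an index $i$ such that
$$Q(\nu_j)\ge(9r^4)^{-1}\quad\text{for all }j\ne i .$$
This is clear for constant $Q$. Otherwise let $x_0$ be the root of $Q$, and let $\nu_i$ be an eigenvalue nearest to it. For $j\ne i$, (1.3.1) gives $|\nu_j-x_0|\ge n/(2r)$. Hence $|\nu_l-x_0|\le(1+2r^2)|\nu_j-x_0|$ for every $l$, which proves the claim.

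Suppose that $i=0$. Then
$$\mathbb V(w)\le Q(0)b_k(u)+\beta_k(w),\qquad\mathbb V(w')\ge Q(0)b_k(u)+\frac{\beta_k(w')}{9r^4},$$
so $\mathbb V(w)\le9\kappa r^4\,\mathbb V(w')$. This suffices, because $N\|w\|^2\ge1$.

Suppose that $i\ge1$. Then
$$\mathbb V(w)\le b_k(w)\le\min\{\kappa\,b_k(w'),\ \omega_k(0)\|w\|^2\}.$$
Lemma 4 and the monotonicity of $\omega_k$ give
$$9r^4\,\mathbb V(w')\ge\sum_{j\ne i}\omega_k(j)e_j(w')\ge\max\Big\{\frac{b_k(w')}{2r^{2r}n},\ \frac{\omega_k(0)}N\Big\}.$$
Comparing the last two displays completes the proof. ∎

We will also use the existence theorem for designs (Keevash, 2014; Glock et al., 2023). Fix $r>t\ge1$ and $\lambda\ge1$. If $n$ is sufficiently large and $\binom{r-i}{t-i}$ divides $\lambda\binom{n-i}{t-i}$ for $0\le i<t$, then some family of $r$-subsets of $\{1,\dots,n\}$ covers every $t$-subset exactly $\lambda$ times. For $\lambda=r!$ the divisibility conditions always hold.

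### 2.4.2 The bound

**Theorem 4.** For every $r\ge2$ there is a constant $C_r$ such that, in each of the following cases, all kernels satisfy
$$\mathbb V(w)\le C_r\min\{n,\ N/m\}\ \mathbb V(w').\tag{2.4.1}$$

a) The designs $w$ and $w'$ are plain with $m$ iterations, and $B_\gamma(w)\le B_\gamma(w')$ for all $\gamma$.

b) The design $w'$ has at most $m$ iterations. The design $w$ is plain with $m$ iterations, and for some $1\le t<r$ its blocks cover all $t$-sets equally often and each $(t+1)$-set at most once.

c) We have $n\le m\le N$, and the design $w'$ has at most $m$ iterations. The design $w$ is a suitable random design with at most $C_rm$ iterations, which depends only on $n$, $g$ and $m$.

*Proof.* Part a) is Lemma 5 with $\kappa=1$.

For b) and c), define $\tilde b_j$ and $\tilde\beta_j\ge0$ like $b_j$ and $\beta_j$, but with intersections of blocks in place of learning sets. If $g\le p$, nothing changes. If $g>p$, Vandermonde's identity gives $\beta_k=\sum_j\binom{n-2p}{k-j}\tilde\beta_j$. So it suffices to verify the hypothesis of Lemma 5 for $\tilde\beta_1,\dots,\tilde\beta_r$.

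Put $m_j=\binom nj/\binom rj$. Then
$$\tilde b_j(u)=\binom rj\Big/m_j,\qquad\tilde b_j(w')\ge\binom rj\|w'\|^2\ge\binom rj\Big/m .\tag{2.4.2}$$

In case b), we have $\tilde\beta_j(w)=0$ for $j\le t$ and $\tilde b_j(w)=\binom rj/m$ for $j>t$. Lemma 5 applies with $\kappa=1$.

In case c), let $t\ge1$ be the largest index with $m_t\le2m$. If $t=r$, or if $n$ is below the threshold of the existence theorem, take $w=u$. Then $N\le C_rm$ and $\mathbb V(u)\le\mathbb V(w')$.

Otherwise let $w^0$ be uniform on $r!\,m_t$ blocks which cover every $t$-set $r!$ times. Then $\tilde\beta_j(w^0)=0$ for $j\le t$. For $j>t$, each $j$-set lies in at most $r!$ blocks, so $\tilde b_j(w^0)\le\binom rj/m_t$.

Let $w$ be the average of $q=\lceil m/m_t\rceil$ independent, uniformly random relabellings of $w^0$. It has at most $3\,r!\,m$ iterations. Each relabelling has mean $u$, so $\tilde\beta_j(w)=\tilde\beta_j(w^0)/q$. For $j>t$ we have $m_j>2m$, and (2.4.2) gives
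$$\tilde\beta_j(w)\le\binom rj\Big/m\le2\tilde\beta_j(w').$$
Finally, $\|w\|^2=1/N+\tilde\beta_r(w)\le2/m$. Lemma 5 applies with $\kappa=2$. ∎

**Conclusion 3.** Fix $r\ge2$ and let $n\le m\le N$. Compare a procedure with the best design of at most $m$ iterations, and take the worst case over all kernels. Among procedures with at most $C_rm$ iterations, the smallest achievable variance ratio has exact order
$$\min\{n,\ N/m\}.$$
The same holds for procedures with at most $m$ iterations whenever a design as in b) exists, for example a Steiner system.

# Chapter 3. Application to Two Examples

## 3.1 A classifier which prefers the least balanced design

Let $g=2$ and $n\ge5$. The predictors $x_j$ are fair signs, and all responses are $0$. The classifier predicts $1$ exactly when the test predictor has not occurred in the learning set. Its loss is
$$\Gamma(\{i,j\};a)=\tfrac14(1-x_ax_i)(1-x_ax_j)=\tfrac14\big(1-\Gamma_p(\{i,j\};a)\big).$$
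Neither the classifier nor the distribution depends on $n$.

We compare two plain designs with $n-1$ iterations. The path $\{1,2\},\{2,3\},\dots,\{n-1,n\}$ minimizes every $B_\gamma$. The star $\{1,2\},\{1,3\},\dots,\{1,n\}$ maximizes every $B_\gamma$.

By (2.3.2) and (2.3.3),
$$\mathbb V(\text{star})=\frac1{8(n-1)(n-2)}.$$
Each set of the path has at most two neighbours in the path, so
$$\mathbb V(\text{path})\ge\frac{(n-4)^2}{16(n-1)(n-2)^2}.$$
The most balanced design is thus worse than the least balanced one by a factor of at least $(n-4)^2/(2n-4)\sim n/2$. In particular, the order $n$ in Theorem 4 a) is attained by a misclassification loss.

## 3.2 The BIBD with $n=13$ and $g=10$

The test sets of the BIBD in Krautenbacher (2014, Section 3.1.4) are 26 triples which cover each pair once. No two of them are adjacent, and each of the other 260 triples is adjacent to three of them. By (2.3.2), $p^2\mathbb V_z=(z^2+90)/26$.

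As a competitor we take the 22 test triples which contain $\{1,2\}$ or $\{3,4\}$. Let $y$ be their indicator. Then $(A-10)y=2(I_1+I_2)$, where $I_1$ and $I_2$ indicate that a triple contains exactly one element of $\{1,2\}$ and of $\{3,4\}$, respectively. Each condition holds for 110 triples, and both hold for 36. Hence
$$p^2\mathbb V_z=\frac{1168-16(z-10)+22(z-10)^2}{484}.$$

| Design | Iterations | $p^2\mathbb V_0$ | $p^2\mathbb V_{13}$ |
|---|---|---|---|
| BIBD | 26 | 3.46 | 9.96 |
| Two clusters | 22 | 7.29 | 2.72 |
| LpO | 286 | 3.15 | 1.01 |

*Table 3.1: Variances for the kernels (2.3.1), rounded to two decimals.*

For $\Gamma_0$, the BIBD is close to LpO, as in the original experiment. For $\Gamma_{13}$, its variance is more than 3.65 times that of a cheaper design.

No design with at most 26 iterations avoids this factor. By Theorem 1, some bounded kernel has $\Xi=\Lambda^2M_2$. Its variance vanishes exactly when $e_1=e_2=0$, that is, when all pairs are covered by test sets of equal total weight. With at most 26 triples and 78 pairs, this forces a BIBD with equal weights. Every other design has positive variance for this kernel, while the BIBD has none.

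# Chapter 4. Summary

We asked whether the sign condition in the minimization lemma of Krautenbacher (2014) can be removed at a bounded cost. It cannot. The covariances between different learning sets are arbitrary up to scale. For $r\ge2$ and budgets $n\le m\le N$, every data-independent procedure loses at least the factor of Theorem 3 for some bounded loss.

If the learning sets or the test sets have a fixed size $r\ge2$, this factor has order $\min\{n,N/m\}$. Balanced designs attain it, in general with a constant multiple of the budget. They can therefore be far from optimal for a given algorithm, although their worst-case ratio has the smallest possible order.

Two questions remain open. We have no matching upper bound when $r$ grows with $n$. For test sets of bounded size, our lower bound of order $n$ uses a real-valued bounded loss, and we do not know the order for the misclassification loss.

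# Appendix A. Further Proofs

## A.1 Proof of Theorem 3 b)

Let $m\le N/6$. We keep $s$, $w_0$ and $w_1$ from part a) and put $d=sR$. The letter $C$ denotes absolute constants.

**An ideal model.** Suppose first that the $h(S)$, $S\in\Omega$, are independent fair signs. Suppose also that we have further independent variables $W(S;a)$, uniform on $[0,1]$. Formula (2.3.2) and Lemma 2 use only that the $h(S)$ are centred and orthonormal, so they remain valid.

For a $(g+1)$-set $B$, put $G(B)=\sum_{S\subset B}h(S)$. Let $\varphi$ clip its argument to $[-T,T]$, where $T^2=2(g+1)\log(16n/p)$. The inequality $\mathbb P(|G|>x)\le2e^{-x^2/(2g+2)}$ of Hoeffding (1963) gives
$$\mathbb E(G-\varphi(G))^2=\int_0^\infty2x\,\mathbb P(|G|>T+x)\,dx\le4(g+1)e^{-T^2/(2g+2)}=\frac{(g+1)p}{4n}.\tag{A.1.1}$$

Write $\varphi(G(B))=\theta\,G(B)+\rho(B)$, where $\theta=\mathbb E[G\varphi(G)]/(g+1)$ is the regression coefficient. By (A.1.1) and the Cauchy–Schwarz inequality,
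$$\tfrac12\le\theta\le1,\qquad\mathbb E\rho(B)^2\le r .$$

By symmetry, $\rho(B)$ has mean zero and is uncorrelated with each $h(S)$. Since $h(S)$ takes two values, $\mathbb E[\rho(B)\mid h(S)]=0$. Two different sets $B,B'$ contain at most one common $S$, and given its sign, $\rho(B)$ and $\rho(B')$ are independent. Hence the $\rho(B)$ are uncorrelated with each other.

**Rounding.** For $z\in\{0,d\}$, put
$$Y_z(S;a)=\varphi(G(S\cup a))-\theta(1+z/p)h(S)=\theta\,\Gamma_z(S;a)+\rho(S\cup a).$$
Then $|Y_z|\le H:=T+1+d/p$. Let $\tilde\Gamma_z(S;a)$ be the indicator of $W(S;a)<\frac12+Y_z(S;a)/(4H)$. We obtain
$$4H\big(\tilde\Gamma_z(S;a)-\tfrac12\big)=\theta\,\Gamma_z(S;a)+\rho(S\cup a)+\epsilon(S;a).\tag{A.1.2}$$
The $\epsilon(S;a)$ are uncorrelated with each other and with all functions of $h$. Their variances lie in $[3H^2,4H^2]$.

**The variances.** Write $\tilde{\mathbb V}_z$ for variances under $\tilde\Gamma_z$. The three families on the right of (A.1.2) are mutually uncorrelated. By Lemma 2, every procedure with at most $m'$ iterations therefore satisfies
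$$16H^2p^2\,(\tilde{\mathbb V}_0+\tilde{\mathbb V}_d)\ge\frac{d^2}{8m'}.\tag{A.1.3}$$

For a design $w$, (A.1.2) and (1.3.3) give
$$16H^2p^2\,\tilde{\mathbb V}_z(w)\le\|(A-z)w\|^2+r\,w^T(pI+A)w+4H^2p\,\|w\|^2 .$$
Since $r(p+z)\le(s+1)gp$ and $r^2\le gp$, the middle term is at most
$$r(p+z)\|w\|^2+r\|w\|\,\|(A-z)w\|\le(s+2)gp\,\|w\|^2+\|(A-z)w\|^2 .$$
Moreover, $H^2p\le C\big(gp\log(2n/p)+d^2/p\big)$. Lemma 3 now yields, for $(z,w)=(0,w_0)$ and for $(z,w)=(d,w_1)$,
$$16H^2p^2\,\tilde{\mathbb V}_z(w)\le\frac Cm\Big(s\,gp\log\frac{2n}p+\frac{d^2}p+\frac{(gp)^2m}N\Big).\tag{A.1.4}$$

By (A.1.3) and (A.1.4), the larger of the two variance ratios is at least
$$\frac m{Cm'}\min\Big\{\frac{sR}{r\log(2n/p)},\ p,\ \frac{s^2N}{r^2m}\Big\}.$$
With (2.3.4) and (2.3.5), this is the claimed bound in the ideal model.

**Realization by a classifier.** Let the predictors $x_j$ be independent and uniform on $[0,1]$, and let $L>0$. Put $h(S)=1$ if the fractional part of $L\prod_{j\in S}x_j$ is below $\frac12$, and $h(S)=-1$ otherwise. Let $W(S;a)$ be the fractional part of $Lx_a^2\prod_{j\in S}x_j$. We keep the constants $T$, $\theta$ and $H$.

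Then $\tilde\Gamma_z(S;a)$ is a $\{0,1\}$-valued function of the observations in $S\cup a$, symmetric in those of $S$. So it is a misclassification kernel.

The monomials just used are distinct. A non-trivial integer combination of them is a non-constant polynomial in the $x_j$, and so it has an absolutely continuous distribution. By the Riemann–Lebesgue lemma, all the fractional parts converge jointly in distribution to independent uniform variables as $L\to\infty$.

The kernels are bounded and almost everywhere continuous functions of these variables. Hence the covariance matrix of $(\tilde\Gamma_z(S;a))_{(S;a)}$ converges to that of the ideal model. The limit is positive definite because of the terms $\epsilon(S;a)$. For large $L$, the variances of all procedures are therefore simultaneously within a factor two of their ideal values. This changes only the constant $c$. ∎
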